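# A Sharp Lower Bound for Random Forest Prediction Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Hardin (2021) estimate the conditional prediction error distribution of a random forest, and prove consistency under assumptions that include convergence of the forest to a nonrandom function. We show that, for Breiman's forest, no estimator is consistent for all continuous regression functions. The result holds for uniform covariates in any fixed dimension $p\ge4$, Gaussian noise, at least three candidate covariates per split, any number of trees, and node sizes $\log^6n\ll k_n\ll n$. We construct a family of regression functions on which the error distribution, bias, and mean squared prediction error of a forest trained on $n$ observations can be estimated from $N\ge n$ observations at rate $\sqrt{n/N}$ and no faster. For each estimator, the lower bound holds for infinitely many $n$ at a single function that does not depend on $n$. For one member of the family, the test error of the fitted forest fails to concentrate. For smaller node sizes, including the default of five, we prove a minimax version for the unconditional mean squared prediction error, with bounded noise, at least ten trees, and regression functions that depend on $n$.

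## 1. Introduction

A random forest $\hat\varphi$ trained on $n$ observations predicts a response $Y$ from covariates $X$, and its users need to know how far off the prediction is likely to be. Lu and Hardin (2021) organize this question around the conditional prediction error distribution
$$F_E(e\mid x):=\Pr\big(Y-\hat\varphi(X)\le e\mid X=x\big).$$
Its first two moments give the conditional bias and mean squared prediction error,
$$\mathrm{Bias}(x):=\mathbb E[\hat\varphi(X)-Y\mid X=x],\qquad \mathrm{MSPE}(x):=\mathbb E[(Y-\hat\varphi(X))^2\mid X=x].$$
Averaging the latter over $x$ gives the unconditional $\mathrm{MSPE}$. All four quantities average over the training sample as well as the test response.

Lu and Hardin construct a consistent estimator of $F_E(\cdot\mid x)$ from $3n$ observations. One of their hypotheses is *stability*: $\hat\varphi(X)-\varphi(X)\to0$ in probability for a nonrandom function $\varphi$. A stable forest asymptotically contributes no randomness to its own error. One might hope that a better estimator, perhaps based on further resampling, would capture this randomness when it is present.

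This paper shows that no estimator can do so in general. We study the unmodified algorithm of Breiman (2001), with $p\ge4$ uniform covariates, at least three candidates per split, and node size $\log^6n\ll k_n\ll n$. Take any estimator of one of the four quantities based on $N\ge n$ observations, with $x$ in a set of volume close to one. We find a fixed continuous regression function on which, under Gaussian noise, it errs by at least a constant times $\sqrt{n/N}$ for infinitely many $n$. The function can be taken Lipschitz if $k_n\gg n^{2/3}\log^2n$. Refitting the forest on disjoint batches of data attains this rate. Consistency on our family is therefore possible exactly when $N/n\to\infty$.

The cause is that greedy splitting amplifies small fluctuations. In our example, a displacement of order $n^{-1/3}$ in one split breaks a tie at a later split. The outcome determines whether a tree ever finds an interaction that carries almost all of the signal. The trees share a training sample, so averaging them does not remove the effect.

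Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 constructs the regression functions. Section 5 states the results, including a weaker version for small node sizes, and Section 6 concludes. Proofs are in Appendix A.

## 2. Related Work

To our knowledge, no lower bound over all estimators was previously known for the expected error of Breiman's forest. Three lines of work are closely related.

The first concerns the evaluation of learning algorithms. Luo and Barber (2024) prove that a black-box test of an algorithm's expected risk has little power unless $N/n$ is large, and that using disjoint batches is nearly optimal. Their tests must be valid for every algorithm and distribution, and may examine the algorithm only through finitely many calls. This leaves open whether a procedure designed for random forests can do better. Our bound applies to procedures that know the algorithm, the covariate and noise distributions, and the regression function outside a thin slab. Nachum et al. (2026) give lower bounds specific to cross-validation. Bates et al. (2024) study the difference between expected and realized error, as do Krupkin and Hardin (2023) for forests.

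The second concerns estimation after model selection. Leeb and Pötscher (2008) show that the distribution of a post-selection estimator, magnified by $\sqrt n$, cannot be estimated uniformly consistently. We use their principle that a target cannot be estimated if it differs between statistically close models. In their setting, consistent estimators exist for fixed parameters. In ours, the obstruction appears without magnification and at a fixed distribution.

The third concerns the stability of forests. Scornet et al. (2015) prove consistency in additive models. Chetverikov et al. (2026) show that, with one covariate and fixed node size, the variance of a prediction need not vanish. That does not settle whether its distribution can be estimated. Wang et al. (2023), building on Soloff et al. (2024), show that a forest with many trees changes little when one observation is left out. Our results show that this weaker stability does not make the expected error estimable.

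Several ingredients of the construction are known. Biau et al. (2008) use infinitely many stripes to distract a greedy forest from a checkerboard. Bühlmann and Yu (2002) establish the $n^{-1/3}$ fluctuation of split points, using the theory of Kim and Pollard (1990), and the resulting instability in shrinking neighborhoods of a split. Combining difficulties at many scales into one distribution goes back at least to Devroye (1982). Our new ingredient is a mechanism that turns the fluctuation of one split into a change of constant order on almost the whole covariate space.

## 3. Setup and Notation

The observations are independent copies of $(X,Y)$ with $Y=m(X)+\varepsilon$, and $P_m$ denotes their law. The forest averages $B$ trees $T_1,\dots,T_B$. The number $B$ may depend on $n$, and $B=\infty$ denotes the expectation over the tree randomization.

Each tree is grown on its own bootstrap sample of size $n$. A node is split if it holds more than $k_n$ bootstrap points, counted with multiplicity, that are not all identical. To split it, we draw a *candidate set* of $q$ of the $p$ covariates uniformly at random. Among cuts halfway between consecutive points along these covariates, we choose one that most reduces the residual sum of squares. Each leaf predicts the mean response of its bootstrap points. In the `randomForest` package, $q$ is `mtry` and $k_n$ is `nodesize`.

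For a rectangle $C\subseteq[0,1]^p$, let $|C|$ be its volume and $m_C$ the mean of $m$ over it.

**Definition 1.** Let $C$ have $j$th side $[l,r]$. The *profile* along covariate $j$ is the function $m_{C,j}$ on $[l,r]$ obtained by averaging $m$ over the other sides of $C$. The *score* of the split at $s$, with children $C'$ and $C''$, is
$$S(C,j,s):=\frac{\sqrt{|C'||C''|}}{|C|}\,|m_{C'}-m_{C''}|=\frac{\big|\int_l^s(m_{C,j}-m_C)\big|}{\sqrt{(s-l)(r-s)}}.\tag{1}$$

The squared score is the population reduction in variance. As a function of the profile, the score is a seminorm that vanishes on constants and is at most the supremum norm.

## 4. A Family of Hard Regression Functions

Fix $\beta\in[0,1]$ and $0<\eta\le1/100$. We describe positions along the first covariate by $z\ge0$, through $x_1=s(z):=1/(1+\eta z)$. Our regression functions are
$$m_h(x):=g(x)+\eta\,\kappa(x_1)\rho(x_2)+\eta_1f_h(x_1)+\eta_2\Big(d_1(x_1)+\sum_{j\ge4}d(x_j)\Big).\tag{2}$$
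Only the perturbation $h$ will be unknown.

### 4.1 The Four Components

**The interaction.** Let $\rho(u):=\max\{-1,\min\{1,(u-1/2)/\eta^2\}\}$ and $g(x):=\rho(x_2)\rho(x_3)$. This term contributes nothing to any score until covariate 2 or 3 has been split. We have $|g|=1$ on
$$\mathcal X_0:=\{x\in[0,1]^p:\ x_1\le1-8\eta,\ |x_2-1/2|\ge\eta,\ |x_3-1/2|\ge\eta\},$$
which has volume at least $1-12\eta$.

**The decoys.** Let $d$ be the Takagi-type function
$$d(u):=\sum_{\ell\ge0}\frac{2^{-\beta\ell}}{(\ell+1)^2}\operatorname{dist}(2^\ell u,\mathbb Z).$$
It is continuous, bounded by one, and $\beta$-Hölder. With $a:=1-7\eta$, let $d_1(u)$ equal $d(2u/a)$ on $[0,a/2]$, $-d(2u/a)$ on $[a/2,a]$, and zero on $[a,1]$. These terms offer a useful split at every scale, which keeps a tree from finding $g$ by accident.

**The key.** Let $\kappa$ be smooth, with $|\kappa|\le1$ and integral zero. It is nonpositive where $z\in[5/4,7/4]$, nonnegative where $z\in[5/2,7/2]$, and zero elsewhere. Let $\kappa_0>0$ be the integral of its positive part. Covariate 2 becomes attractive when a split separates the two parts.

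**The switch.** For a function $\psi$ on $[0,\infty)$, write $Q(y,z):=|\psi(z)-\psi(y)|/\sqrt{z-y}$ for $z>y$. Fix a smooth $\psi$ that takes the values $0,1,0,-1$ at $0,1,2,5$, equals $-1$ on $[6,\infty)$, and satisfies the following for some $0<t_0\le1/100$.

- **(P1)** $Q(0,z)<1$ for $z\ne1$, and $\psi(z)=\sqrt z\,(1-(z-1)^2)$ for $|z-1|\le t_0$.
- **(P2)** $Q(1,z)\le1$, with equality exactly at $z=2$ and $z=5$.
- **(P3)** $Q(2,\cdot)$ attains its maximum only in $(4,6)$.

To obtain $\psi$, interpolate the four values linearly and continue with the constant $-1$. Use a smooth partition of unity to replace this function by $\sqrt z(1-(z-1)^2)$ near $1$, and by $1-\sqrt{z-1}+(z-i)^2$ near $i=2,5$. Each piece satisfies the inequalities in (P1) and (P2), and convex combinations preserve them. Property (P3) holds when the neighborhoods are small.

Call a continuously differentiable $h\ge0$ *admissible* if it is supported in $[-t_0,t_0]$, with $h(0)=0$ and $|h'|\le1$. Put $\psi_h(z):=\psi(z)-\sqrt z\,h(z-1)$, define $Q_h$ from $\psi_h$, and let
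$$f_h(s(z)):=\psi_h(z)-\frac{\psi_h'(z)}{\eta\,s(z)}.$$
The mean of $f_h$ over $[0,s(z)]$ is $\psi_h(z)$. Hence, if $C$ has first side $[0,s(y)]$ and second side $[0,1]$, then
$$S(C,1,s(z))=\frac{\eta_1\,Q_h(y,z)}{\sqrt{\eta\,s(y)}},\qquad y<z\le7.\tag{3}$$
For $z>7$, the same formula holds up to an error of at most $\eta_2$, due to $d_1$.

Finally, choose $\eta_1>0$ so that $\eta_1(\|f_h\|_\infty+1)\le\eta\kappa_0/4$ for all admissible $h$, and set $\eta_2:=\eta_1/(100p)$. In particular, $|m_h-g|\le2\eta$.

### 4.2 The Perturbations

By (P1), the first split on covariate 1 falls near $z=1$. By (P2), the second is nearly tied between $z=2$, which exposes the key, and $z=5$, which discards it. The side of $z=1$ on which the first split falls decides the tie. Our perturbations penalize one side at one scale.

Let $H\ge2$ be an integer and $K>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[1/H,H]$, and supported in $[1/(2H),2H]$. For $\vartheta\in[-1,1]$ with positive and negative parts $\vartheta^\pm$, define
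$$b_{\vartheta,\delta}(t):=Kt^2\{\vartheta^+\chi(-t/\delta)+\vartheta^-\chi(t/\delta)\}.$$
The constant $K':=\|b''_{1,\delta}\|_\infty$ does not depend on $\delta>0$.

**Definition 2.** Let $\tau\in\{-1,1\}$ and $\delta=n^{-1/3}$. An admissible $h$ is *$\tau$-tilted at $n$* if $|h'(t)|\le K'|t|$ for all $t$, and $h(t)=b_{\tau,\delta}(t)$ for $\delta/H\le|t|\le H\delta$.

Set $\delta_j:=(2H)^{-2j}$ and $n_j:=\delta_j^{-3}$. For $\theta$ in the product space $\Theta:=\prod_{j\ge j_0}[-1,1]$, let
$$h_\theta:=\sum_{j\ge j_0}b_{\theta_j,\delta_j},\qquad m_\theta:=m_{h_\theta}.$$
The summands are nonzero on disjoint sets. We fix $j_0$ large enough that every $h_\theta$ is admissible. If $\theta_j=\tau$, then $h_\theta$ is $\tau$-tilted at $n_j$. Since $h_\theta'$ is Lipschitz, every $m_\theta$ is continuous and $\beta$-Hölder. All the $m_\theta$ agree on $\mathcal X_0$.

## 5. Theoretical Results

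### 5.1 The Lower Bound

Our first assumption concerns the data.

**Assumption 1.** *$X$ is uniform on $[0,1]^p$. The noise $\varepsilon$ is independent of $X$ and sub-Gaussian, with mean zero, variance $\sigma^2>0$, and an absolutely continuous density of finite Fisher information.*

Gaussian noise of any variance qualifies. Next, we require that every candidate set contain a covariate other than 2 and 3.

**Assumption 2.** *The integers $p\ge4$ and $3\le q\le p$ are fixed.*

This includes the default $q=\lfloor p/3\rfloor$ when $p\ge9$. The last assumption keeps the decoys above the noise level.

**Assumption 3.** *$k_n=o(n)$ and $k_n(k_n/n)^{2\beta}/\log^6n\to\infty$.*

For $\beta=0$, this allows any $\log^6n\ll k_n\ll n$. For $\beta=1$, it requires $k_n\gg n^{2/3}\log^2n$.

The following proposition shows that the tilt controls the whole forest. Let
$$w:=\frac{p-1}{2p-q-1}\in(1/2,1].$$

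**Proposition 1.** *Under Assumptions 1–3, $H$ and $K$ can be chosen so that the following holds for all large $n$, uniformly in $B$. If $h$ is $\tau$-tilted at $n$ and $x\in\mathcal X_0$, then under $m_h$,*
$$\mathbb E\big(\hat\varphi(x)-\mathbf 1(\tau=1)\,W g(x)\big)^2\le c_0\eta,\qquad \mathbb E\int_{[0,1]^p\setminus\mathcal X_0}\hat\varphi^2\le c_0\eta.$$
*Here $c_0$ is an absolute constant, and $W$ is a random variable with $BW\sim\mathrm{Binomial}(B,w)$, or $W=w$ if $B=\infty$.*

From now on, $\eta$ is any sufficiently small constant, and $H,K$ are chosen as above. Let $\Psi_n(\theta)$ be one of $F_E(\cdot\mid x)$, $\mathrm{Bias}(x)$, $\mathrm{MSPE}(x)$, and $\mathrm{MSPE}$, for a fixed $x\in\mathcal X_0$ and a forest trained on $n$ observations from $m_\theta$. We write $\|\cdot\|$ for the supremum norm in the first case and the absolute value in the others.

**Theorem 1.** *Under Assumptions 1–3, there is $c>0$ with the following property. Let $N_n\ge n$, and let $\hat\Psi_n$ be any possibly randomized estimators based on $N_n$ observations. Then there is $\theta\in\Theta$ such that*
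$$\Pr\nolimits_\theta\Big(\|\hat\Psi_n-\Psi_n(\theta)\|>c\sqrt{n/N_n}\Big)>\frac13\qquad\text{for infinitely many }n.$$
*Such $\theta$ form a residual subset of $\Theta$. Conversely, there are estimators with $\sup_\theta\mathbb E_\theta\|\hat\Psi_n-\Psi_n(\theta)\|=O(\sqrt{n/N_n})$.*

The lower bound covers the out-of-bag error and the practical estimator of Lu and Hardin, for which $N_n=n$, and their stringent estimator, for which $N_n=3n$. With Gaussian noise, our models satisfy their assumptions of uniform covariates and strictly monotone $F_E$. We do not verify their Lipschitz assumption on $F_E$. However, estimating the unconditional $\mathrm{MSPE}$ requires no smoothness: if the forest converged in mean square to a fixed function, holding out half of the sample would suffice.

### 5.2 Failure of Stability

Let $m_0$ be the unperturbed function, and let $L_n:=\int(\hat\varphi-m_0)^2$ be the excess test error of the fitted forest.

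**Theorem 2.** *Suppose that Assumptions 1–3 hold, the noise is Gaussian, and $m=m_0$. There is $c>0$ such that, for all large $n$ and every $B\le\infty$,*
$$\Pr(L_n\le2/3)\ge c\qquad\text{and}\qquad\Pr(L_n\ge9/10)\ge c.$$
*Moreover, there are no nonrandom functions $\varphi_n$ with $\hat\varphi(X)-\varphi_n(X)\to0$ in probability.*

### 5.3 Small Node Sizes

When nodes are small, the last splits are driven by noise and may uncover $g$. A finer interaction prevents this, at the cost of letting the regression function depend on $n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $|\varepsilon|\le1/100$, $1\le k_n\le\log^7n$, and $B\ge10$. There are $c,c'>0$ such that, for all large $n$ and all $N\ge n$,*
$$c\sqrt{n/N}\le\inf_{\hat\Psi}\ \sup_{\|m\|_\infty\le2}\mathbb E_m|\hat\Psi-\mathrm{MSPE}|\le c'\sqrt{n/N},$$
*where the infimum is over estimators based on $N$ observations.*

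This covers the default settings of `randomForest` for $p\ge9$. Rescaling the response accommodates any other bound on the noise, with a corresponding bound on $m$.

## 6. Conclusion

In the settings above, a sample of size $n$ can be no more informative about a forest's expected error, in order of magnitude, than one draw of its realized error. A consistency theorem for $F_E$ must therefore assume more than continuity of the regression function.

The construction is a worst case, and its constants are small. It does not obstruct estimating the error of the particular forest that was fitted. Nor does it obstruct prediction intervals, which require only the conditional law of $Y$. We leave open the cases $q\le2$, and whether Theorem 3 holds at a single regression function when the node size is fixed.

## Appendix A. Proofs

We prove the main results first, followed by the three lemmas on which they rest. Positive constants $c,c'$ may change from line to line and do not depend on $n$, $B$, $x$, or $\theta$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ are absolute.

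Let $a_n:=(\log n)/\sqrt n$. For one tree, let $\hat P$ be the empirical measure of its bootstrap sample and $\hat m_C$ the mean bootstrap response in $C$. The chosen split maximizes
$$\hat S(C,j,s):=\bigg(\frac{\hat P(C')\hat P(C'')}{\hat P(C)\,|C|}\bigg)^{1/2}|\hat m_{C'}-\hat m_{C''}|$$
over all candidates $j$ and all thresholds $s$, where $\hat S:=0$ if a child is empty.

Lemma 1 provides an event $\Omega_n$ of probability $1-O(1/n)$ on which $\hat S-S$ and $\hat m_C-m_C$ are uniformly $O(a_n/\sqrt{|C|})$. Every tree is bounded by $\max_i|Y_i|$, so the complement of $\Omega_n$ contributes $o(1)$ to each moment below.

### Proof of Proposition 1

Fix $x\in\mathcal X_0$ and one tree $T$, and follow the path of nodes containing $x$. The candidate sets along this path, extended by fresh draws when it ends, are i.i.d. and independent of the data.

Wait successively for a set containing 1, another set containing 1, a set meeting $\{1,2\}$, and a set containing 3. Let $A$ indicate that the third of these sets contains 2. Then
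$$\Pr(A=1)=\frac{q/p}{2q/p-q(q-1)/(p(p-1))}=w.$$
Choose $D$ so that the total waiting time exceeds $D$ with probability at most $\eta$.

Since $q\ge3$, Lemma 2 applies to every split on the path. On $\Omega_n$ and for large $n$, it has three consequences.

- **(i)** No split on the path has score zero.
- **(ii)** The first $D$ nodes have volume at least a constant $v>0$ that does not depend on $h$, $H$, or $K$. They are all split, since $k_n=o(n)$. Each of these splits has score within $O(a_n)$ of the best score among its candidates.
- **(iii)** The leaf $C$ has $|C|/a_n^2\to\infty$, so $T(x)=m_C+o(1)$.

Choose $H,K$ by Lemma 3 for this $v$. We work on the event that $\Omega_n$ holds, the conclusion of Lemma 3 holds, and the waiting time is at most $D$. It has probability at least $1-2\eta-o(1)$.

**The first split on covariate 1.** Suppose the second and third sides of a node are $[0,1]$. Then the profile along covariate 3 is constant. The profile along covariate 2 is $\eta\bar\kappa\rho$ plus a constant, where $\bar\kappa$ is the mean of $\kappa$ over the first side. This mean is zero when the first side is $[0,s(y)]$ with $y<5/4$. Covariates $j\ge4$ have scores at most $\eta_2$.

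By (i), only covariates $j\ge4$ are split until covariate 1 is a candidate. By (3) and (P1), covariate 1 is then chosen. Lemma 3 places the split at $s(1+t)$, with
$$n^{-1/3}/H\le\tau t\le Hn^{-1/3}.$$
The point $x$ goes to the child with first side $[0,s(1+t)]$.

**The second split on covariate 1.** In the same way, covariate 1 is chosen at its next opportunity. The function $\psi_h$ is 2-Lipschitz on $[1-t_0,1+t_0]$, so $Q_h(1+t,z)\le1/2$ for $z\le1+t_0$. For larger $z$, $Q_h(1+t,z)\to Q(1,z)$ uniformly. By (ii), (3), and (P2), the split falls at $z=2+o(1)$ or $z=5+o(1)$.

Since $\psi_h(1+t)=1+t/2+O(t^2)$, near these two points we have
$$Q_h(1+t,z)=Q(1,z)\{1+t\lambda(z)+O(t^2)\},\qquad\lambda(z):=\frac1{2(1-\psi(z))}+\frac1{2(z-1)}.$$
Here $\lambda(2)=1$ and $\lambda(5)=3/8$. Up to $O(t^2)$, the two regions compare as follows.

- If $t>0$, the value at $2$ is $1+t$, and all values near $5$ are at most $1+t/2$.
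- If $t<0$, the value at $5$ is $1-3|t|/8$, and all values near $2$ are at most $1-3|t|/4$.

Because $|t|/a_n\to\infty$, the split falls near $2$ when $\tau=1$ and near $5$ when $\tau=-1$.

**The key.** If $\tau=1$, then now $\bar\kappa\ge\kappa_0$. The best score on covariate 2 is at least $\eta\kappa_0/2$, and all other scores are at most $\eta\kappa_0/4$. Covariate 1 still beats every $j\ge4$.

Consider the next candidate set that meets $\{1,2\}$. If $A=1$, covariate 2 is split. If $A=0$, covariate 1 is split at some $z\in(4,6)$, by (P3) and the Lipschitz continuity of $\psi$.

**The prediction.** If $\tau=-1$ or $A=0$, the first side now avoids the support of $\kappa$. By induction and (i), covariates 2 and 3 have zero score and remain unsplit on the rest of the path. Thus $g$ has mean zero on the leaf, and $|T(x)|\le2\eta+o(1)$.

Suppose that $\tau=A=1$. The function $|\int_0^s\rho|/\sqrt{s(1-s)}$ is strictly decreasing in $|s-1/2|$ for $|s-1/2|\ge\eta^2$. The split on covariate 2 therefore lies within $2\eta^2$ of $1/2$.

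On every later second side, $\rho$ differs from $\rho(x_2)$ on a set of length at most $3\eta^2$. If that set is nonempty, the side has length at least $\eta-\eta^2$. So the mean of $\rho$ over the side is within $7\eta$ of $\rho(x_2)$.

Until covariate 3 is split, its best score consequently exceeds $1/2$, while all other scores are at most $2\eta$. It is split at its next opportunity, again within $2\eta^2$ of $1/2$. The mean of $g$ over the leaf is then within $14\eta$ of $g(x)$.

In all cases, $|T(x)-\mathbf 1(\tau=1)Ag(x)|\le17\eta$. On the rest of $\Omega_n$, (iii) gives $|T(x)|\le3$. The first claim follows by Jensen's inequality, with $W$ the average of $A$ over the trees.

**Points outside $\mathcal X_0$.** Condition on a bootstrap sample in $\Omega_n$, and grow the tree one split at a time. Each new candidate set contains some $j\ge4$ with probability at least $3/4$. By Lemma 2, every such split has two children of volume at least $v_n$, where $v_n/a_n^2\to\infty$. There can be at most $1/v_n$ such splits.

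The total number of splits is thus dominated by a sum of $\lfloor1/v_n\rfloor+1$ geometric variables, and its second moment is $O(v_n^{-2})$. Let $\bar m$ equal $m_C$ on each leaf $C$. By Lemma 1, each leaf contributes $O(a_n^2)$ to $\int(T-\bar m)^2$. Hence
$$\mathbb E\Big[\Big(\int(T-\bar m)^2\Big)^2\Big]\to0.\tag{4}$$
Since $|\bar m|\le2$ and $|\mathcal X_0|\ge1-12\eta$, the second claim follows. ∎

Neither (iii) nor (4) used the tilt. Both hold uniformly over admissible $h$.

### Proof of Theorem 1

**Separation of the targets.** Let $n=n_j$ with $j$ large, and fix all coordinates of $\theta$ except $\theta_j$. Proposition 1 and $\mathbb E(1-W)^2\le1-w$ give the following values, up to $O(\sqrt\eta)$.

| | $\mathrm{Bias}(x)$ | $\mathrm{MSPE}(x)$ and $\mathrm{MSPE}$ |
|---|---|---|
| $\theta_j=-1$ | $-g(x)$ | $\sigma^2+1$ |
| $\theta_j=1$ | $-(1-w)g(x)$ | at most $\sigma^2+1-w$ |

For small $\eta$, each scalar target changes by at least $1/3$.

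The two error distributions have second moments at most $V:=\sigma^2+2$. If $\Delta$ is the supremum distance between their distribution functions, Chebyshev's inequality bounds the difference of their means by $2r\Delta+2V/r$ for every $r>0$. Taking $r=12V$ gives $\Delta\ge1/(144V)$. Thus every target changes by at least a constant $c_1>0$.

**Two nearby models.** Let $\mathcal I$ be the Fisher information of the noise. The square root of its density changes by at most $|u|\sqrt{\mathcal I}/2$ in $L^2$ under a shift by $u$. Subadditivity of the squared Hellinger distance gives
$$\mathrm{TV}(P_m^N,P_{m'}^N)\le\tfrac12\sqrt{N\mathcal I}\,\|m-m'\|_2.\tag{5}$$
Changing $\theta_j$ by $u$ changes $m_\theta$ by $O(|u|\delta_j)$ on a set of volume $O(\delta_j)$. The change in $L^2$ is therefore $O(|u|/\sqrt n)$.

Put $r_j:=\sqrt{n/N_n}$. Divide $[-1,1]$ into $\lceil c'/r_j\rceil$ equal steps, with $c'$ large enough that neighboring values of $\theta_j$ give samples at total variation distance at most $1/4$. For some neighboring pair, the targets differ by at least $c_1/\lceil c'/r_j\rceil>2cr_j$, if $c$ is small.

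An estimate cannot be within $cr_j$ of both targets, so the two error probabilities sum to at least $3/4$. One member of the pair therefore belongs to
$$U_j:=\big\{\theta:\Pr\nolimits_\theta\big(\|\hat\Psi_{n_j}-\Psi_{n_j}(\theta)\|>cr_j\big)>1/3\big\}.$$

**A single regression function.** The map $\theta\mapsto m_\theta$ is continuous in the supremum norm. For fixed $n$, (5) makes the law of the sample continuous in total variation. The moments of $\max_i|Y_i|$ are bounded uniformly in $\theta$, so $\Psi_n(\theta)$ is continuous too. Fatou's lemma shows that $U_j$ is open.

For every large $j$, any $\theta$ can be moved into $U_j$ by changing only its $j$th coordinate. Hence $\bigcup_{j\ge i}U_j$ is open and dense for every $i$. By Baire's theorem on the compact metrizable space $\Theta$, the intersection of these unions is residual and nonempty.

**The upper bound.** Fit independent forests on $\lfloor N_n/n\rfloor$ disjoint batches. The value $m_\theta(x)=m_0(x)$ is known, and (iii) bounds the fourth moment of $\hat\varphi(x)$. With $F_\varepsilon$ the noise distribution function, average
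$$\hat\varphi(x)-m_0(x),\qquad\sigma^2+(\hat\varphi(x)-m_0(x))^2,\qquad F_\varepsilon(e+\hat\varphi(x)-m_0(x))$$
over the batches. The first two averages attain the rate by a variance bound, and the third by the Dvoretzky–Kiefer–Wolfowitz inequality.

For $\mathrm{MSPE}$, use batches of size $2n$, training on one half and averaging squared errors on the other. Each batch gives an unbiased estimate. Its conditional mean given the forest has bounded second moment by (4), and its expected conditional variance is $O(\log^2n/n)$. If $N_n<2n$, the estimate zero suffices. ∎

### Proof of Theorem 2

Let $P_0$ be the joint law of the training sample, the tree randomization, and the test covariate under $m_0$. Let $P_\pm$ be the corresponding laws with $h=b_{\pm1,n^{-1/3}}$, and call these regression functions $m_\pm$. For Gaussian noise,
$$\mathbb E_0\Big(\frac{dP_\pm}{dP_0}\Big)^2=\Big(\int e^{(m_\pm-m_0)^2/\sigma^2}\Big)^n=(1+O(1/n))^n.$$
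The Cauchy–Schwarz inequality gives $P_\pm(\mathcal A)^2\le c'P_0(\mathcal A)$ for every event $\mathcal A$.

For small $\eta$, Proposition 1 gives $\mathbb E_+L_n\le0.55$, so $P_+(L_n\le2/3)\ge1/6$. It also gives $\mathbb E_-\int\hat\varphi^2=O(\eta)$. Since $\|m_0\|_2\ge1-O(\eta)$, we get $P_-(L_n\ge9/10)\ge1/2$. This proves the first claim.

If $\hat\varphi(X)-\varphi_n(X)\to0$ in probability under $P_0$, the same holds under $P_\pm$. But $\Pr(W\ge1/4)\ge1/3$, so
$$P_+(|\hat\varphi(X)|\ge0.2)\ge1/3-O(\eta),\qquad P_-(|\hat\varphi(X)|\le0.05)\ge1-O(\eta).$$
This is a contradiction, because $\varphi_n(X)$ has the same law under $P_+$ and $P_-$. ∎

### Proof of Theorem 3

The responses are bounded, so the batch estimator above gives the upper bound.

For the lower bound, let $J$ be an odd integer of order $(\log n)^{1/6}$, and let $L:=J^2$. Let $r_\ell(u)\in\{-1,1\}$ encode the $\ell$th binary digit of $u$, and define
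$$\phi(u):=\sin\Big(\frac\pi J\sum_{\ell=1}^Lr_\ell(u)\Big).$$
In (2), take $\beta=0$, $\rho(u)=\operatorname{sign}(u-1/2)$, $g(x)=\rho(x_2)\phi(x_3)$, and $h=b_{\vartheta,n^{-1/3}}$. Then $\int\phi=0$ and
$$\int g^2\to\nu:=(1-e^{-2\pi^2})/2\in(0.499,0.5).$$
By the two-model argument in the proof of Theorem 1, it suffices to show that $\mathrm{MSPE}$ differs by a constant between the cases $\vartheta=\tau=\pm1$.

On a dyadic interval of length $2^{-\ell}$, with $\ell\le L$ and $r_1+\dots+r_\ell=i$, the mean of $\phi$ is
$$\sin(\pi i/J)\cos(\pi/J)^{L-\ell}.\tag{6}$$
This is at most $\pi\ell/J$ in absolute value. If $\ell<L$, the means on the two halves differ by at least $c/J^2$. Indeed, $\cos(\pi/J)^L\to e^{-\pi^2/2}$, and $|\cos(\pi i/J)|\ge\sin(\pi/(2J))$ because $J$ is odd.

Lemma 2 applies to nodes with more than $\log^7n$ points. The proof of Proposition 1 therefore applies through the step on the key, with $H,K$ from Lemma 3. In what follows, the test point $X$ is uniform and is included in all probabilities.

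**Trees that miss the key.** Let $I_b(x)$ indicate that the path of $x$ in tree $b$ reaches a node with at most $\log^7n$ points whose second and third sides are $[0,1]$. This indicator does not depend on $(x_2,x_3)$. Except with probability $O(\eta)+o(1)$, we have $I_b(X)=1-\mathbf 1(\tau=1)A_b$, where $A_b$ is the variable $A$ for tree $b$.

If $I_b(x)=1$, then $T_b$ is a step function of $x_3$, bounded by two, with at most $\log^7n$ pieces. Apply (6) with $\ell=\lceil8\log_2\log n\rceil$, treating separately the dyadic intervals that contain a jump. This gives
$$\Big|\int_0^1T_b(x)g(x)\,dx_3\Big|\le2\big(\pi\ell/J+2^{-\ell}\log^7n\big)\to0.\tag{7}$$

**Trees that find the key.** Suppose that $\tau=A_b=1$. At distance $u$ from $1/2$, the score on covariate 2 is proportional to $\sqrt{(1-2u)/(1+2u)}$. The split therefore lies within $O(a_n)$ of $1/2$. For $X\in\mathcal X_0$, the mean of $\rho$ on every later second side has absolute value at least $1/2$.

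A third side of length at least $4\cdot2^{-L}$ contains a dyadic interval of level below $L$ and of at least a quarter of its length. By (1) and (6), covariate 3 then has a split of score at least $c/J^2$. If the node has volume at least $n^{-1/2}$ and 3 is a candidate, Lemma 1 shows that the chosen split has score at least $c/(2J^2)$.

We now count variance reductions, as in Chi et al. (2022). For a fixed tree, the means $m_C$ along the path of $X$ form a martingale whose conditional increment variances are the squared scores. The expected number of splits on the path with score at least $c/(2J^2)$ is thus $O(J^4)$.

The first $D+J^5$ levels contain $n^{o(1)}$ nodes. With probability $1-o(1)$, those containing $X$ all have volume at least $n^{-1/2}$, and 3 is a candidate at $J^5/p$ or more of them after level $D$. By Markov's inequality, the third side shrinks below $4\cdot2^{-L}$ except with probability $o(1)$.

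Except with a further probability $o(1)$, all points that close to $X_3$ share its first $L-\lceil\sqrt J\rceil$ digits. Then $\phi$ varies by $O(J^{-1/2})$ on the leaf.

Finally, Lemma 1 shows that $O(na_n)$ bootstrap points have second coordinate within $O(a_n)$ of $1/2$, and that every leaf has volume $O(\log^7n/n)$. The leaves containing these points have total volume $o(1)$. Apart from all these exceptions, $|T_b(X)-g(X)|\le0.01+3\eta$.

**Comparison of the risks.** For $\tau=-1$, (7) gives $\mathbb E[\hat\varphi(X)g(X)]=O(\eta)+o(1)$. Hence
$$\mathrm{MSPE}-\sigma^2\ge\nu-O(\eta)-o(1).$$

For $\tau=1$, write $\hat\varphi-g=\overline{IT}-\bar Ig+\overline{(1-I)(T-g)}$, where bars denote averages over trees. The last term has $L^2$ norm at most $0.01+O(\sqrt\eta)$. The first two terms are asymptotically orthogonal by (7), and $|T_b|\le1.01+2\eta$. Since $B\ge10$,
$$\mathbb E\bar I^2\le(1-w)^2+w(1-w)/B+O(\eta)\le0.275+O(\eta).$$
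It follows that
$$\sqrt{\mathrm{MSPE}-\sigma^2}\le\sqrt{0.275\,(1.01^2+0.5)}+0.01+O(\sqrt\eta).$$
For small $\eta$ and large $n$, the excess risk is above $0.49$ when $\tau=-1$ and below $0.44$ when $\tau=1$. ∎

### Supporting Lemmas

We use three standard facts about an empirical measure $P_n$ of $n$ i.i.d. observations from $P$.

- **(F1)** For a VC class of sets, $\sup_A|\sqrt{P_n(A)}-\sqrt{P(A)}|\le c\sqrt{\log n/n}$ with probability at least $1-1/n$ (Boucheron et al., 2005, Theorem 5.1).
- **(F2)** For a VC-subgraph class with envelope $F$, $\mathbb E\sup_f|(P_n-P)f|\le c\sqrt{PF^2/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- **(F3)** Let $\{f_{n,u}\}$ be VC-subgraph classes of bounded index, indexed by a totally bounded space. Suppose that their envelopes have bounded second moments and satisfy Lindeberg's condition, that $P(f_{n,u}-f_{n,u'})^2$ tends to zero with the distance between $u$ and $u'$, uniformly in $n,u,u'$, and that the covariances converge. Then $\sqrt n(P_n-P)f_{n,u}$ converges weakly in the supremum norm to a Gaussian process with bounded, uniformly continuous paths (van der Vaart, 1998, Theorem 19.28).

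The constants in (F1) and (F2) depend only on the VC index.

**Lemma 1.** *Let Assumption 1 hold and $|m|\le2$. On an event $\Omega_n$ of probability $1-O(1/n)$, for all rectangles $C$ and all splits,*
$$\Big|\sqrt{\hat P(C)}-\sqrt{|C|}\Big|\le ca_n,\qquad\sqrt{|C|}\,|\hat m_C-m_C|\le ca_n,\qquad\sqrt{|C|}\,|\hat S-S|\le ca_n,$$
*whenever these quantities are defined.*

**Proof.** Apply (F1) to rectangles in $\mathbb R^{p+1}$, first to the sample and then conditionally to the bootstrap sample. This gives $|\sqrt{\hat P(A)}-\sqrt{P_m(A)}|\le r:=c\sqrt{\log n/n}$ for all such $A$, which implies the first claim.

Take $M=c'\sqrt{\log n}$ so that $\max_i|Y_i|\le M$ with probability $1-O(1/n)$ and $\mathbb E[|Y|\mathbf 1(|Y|>M)]\le1/n$. Integrating over the level sets of $Y$ gives
$$\Big|\hat P(Y\mathbf 1_C)-\int_Cm\Big|\le2M\big(2r\sqrt{|C|}+r^2\big)+1/n.$$
If $|C|\ge4r^2$, then $1/4\le\hat P(C)/|C|\le9/4$, and the second claim follows. Otherwise it follows from $|\hat m_C|\le M$.

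For the third claim, let $C'$ be the child of smaller volume. If $|C'|\le4r^2$, both $\sqrt{|C|}\hat S$ and $\sqrt{|C|}S$ are $O(Mr)$. Otherwise, the difference of the child means is estimated to within $O(a_n/\sqrt{|C'|})$. In $\sqrt{|C|}\hat S$, this difference is multiplied by $uu'/\sqrt{u^2+u'^2}$, where $u^2=\hat P(C')$ and $u'^2=\hat P(C'')$. That factor is at most $u$ and is 1-Lipschitz in each argument. The claim follows. ∎

**Lemma 2.** *Let $h$ be admissible, let $\omega(u):=u^\beta/(1-\log u)^2$, and suppose that $k'_n(k'_n/n)^{2\beta}/\log^6n\to\infty$. Consider the split of a node $C$ with more than $k'_n$ points. Suppose that some $j\ge4$ is a candidate, or that 1 is a candidate and $C$ meets $\{x_1\le1-8\eta\}$. On $\Omega_n$ and for large $n$, the chosen split has score at least $c\,\omega(|C|)$, and both children have volume at least*
$$c\,|C|\,\omega(|C|)^2\ge v_n,$$
*where $v_n/a_n^2\to\infty$ and $c$ does not depend on $h$. This also holds for the functions in the proof of Theorem 3.*

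**Proof.** First let $j\ge4$, and let $I$ be the $j$th side. It contains a dyadic interval $I'$ of length $2^{-\ell}\ge|I|/4$. Let $\zeta$ take the values $-1,1,1,-1$ on the four quarters of $I'$, and zero elsewhere.

The terms of $d$ of level below $\ell$ are linear on $I'$. Those of level above $\ell$ have the same mean on each quarter. Both kinds are orthogonal to $\zeta$, so
$$\int d\,\zeta=\frac{2^{-\beta\ell}}{8(\ell+1)^2}|I'|.$$
The profile is $\eta_2d$ plus a constant. Its integral against $\zeta$ is at most six times the supremum of the numerator in the last expression of (1). Hence
$$\sup_sS(C,j,s)\ge c\,\omega(|I|)\ge c\,\omega(|C|).$$

For $j=1$, apply the same argument to $I\cap[0,1-7\eta]$, using dyadic subintervals of $[0,1-7\eta]$. This intersection has length at least $\eta|I|$, and the profile on it is $\eta_2d_1$ plus a constant.

Lemma 1 gives $|C|\ge k'_n/(2n)$, so $|C|\omega(|C|)^2/a_n^2\to\infty$ uniformly. The error in the empirical scores is therefore $o(\omega(|C|))$, which proves the bound on the chosen score. The volume bound follows from $S^2\le16\min\{|C'|,|C''|\}/|C|$. ∎

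**Lemma 3.** *Fix $0<v\le1$. Let $\mathcal R$ be the set of rectangles $R$ in the coordinates $x_2,\dots,x_p$ with $|R|\ge v$ and with sides $[0,1]$ in $x_2$ and $x_3$. There are $H,K$ with the following property. Let $h_n$ be $\tau$-tilted at $n$, and put $\delta=n^{-1/3}$. With probability at least $1-\eta-o(1)$, simultaneously for all $R\in\mathcal R$, every maximizer $s(1+t)$ of $\hat S([0,1]\times R,1,\cdot)$ satisfies*
$$\delta/H\le\tau t\le H\delta.$$
*This also holds for the functions in the proof of Theorem 3.*

Since the sequence $h_n$ is arbitrary, the $o(1)$ term is uniform over tilted perturbations.

**Proof.** Write $G(t):=|R|\,S([0,1]\times R,1,s(1+t))^2$, and define $\hat G(t)$ likewise. By Lemma 1, (3), and (P1), all maximizers have $t=o(1)$ on $\Omega_n$. For $|t|\le t_0$, we have $G(t)=|R|\eta_1^2(1-t^2-h_n(t))^2/\eta$. With $\gamma:=2\eta_1^2/\eta$, it follows that
$$\tfrac12\gamma v\,(t^2+h_n(t))\le G(0)-G(t)\le\gamma\,(t^2+h_n(t)).\tag{8}$$

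**Localization.** Let $V_t\in\mathbb R^4$ list the volume and the integral of $m$ for $[0,s(1+t)]\times R$, followed by the same quantities for $[0,1]\times R$. Let $V_t+U_t$ be its bootstrap counterpart. Then $G(t)=\Gamma(V_t)$ and $\hat G(t)=\Gamma(V_t+U_t)$, where
$$\Gamma(a,b,a',b'):=\frac{b^2}a+\frac{(b'-b)^2}{a'-a}-\frac{b'^2}{a'}.$$
The denominators are bounded away from zero, $V_t$ is Lipschitz in $t$, and $U_t=O(a_n)$ on $\Omega_n$. Taylor's theorem gives, uniformly in $R$,
$$\hat G(t)-\hat G(0)=G(t)-G(0)+\{\nabla\Gamma(V_0)+O(|t|+a_n)\}\cdot(U_t-U_0)+O(|t|a_n).\tag{9}$$

Apply (F2) to the sample and conditionally to the bootstrap sample. The envelope is $1+|Y|$ restricted to a strip of width $O(r)$, so
$$\mathbb E\sup_{|t|\le r,\ R}|U_t-U_0|\le c\sqrt{r/n}.$$
By (8) and (9), a maximizer with $2^{i-1}\delta<|t|\le2^i\delta$, $i\ge1$, forces this supremum at $r=2^i\delta$ to exceed $c4^i\delta^2$. That has probability $O(2^{-3i/2})$. All maximizers therefore satisfy $|t|\le H\delta$, except with probability $c'H^{-3/2}+o(1)$. This step used only admissibility, so $c'$ does not depend on $H$ or $K$.

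**The local limit.** Define
$$Z_n(u,R):=\delta^{-2}\{\hat G(\delta u)-\hat G(0)-G(\delta u)+G(0)\}.$$
By (9), this equals $\delta^{-2}\nabla\Gamma(V_0)\cdot(U_{\delta u}-U_0)+o_p(1)$, uniformly for bounded $u$.

Replace the $n$ bootstrap draws by a Poisson$(n)$ number of draws. This adds or removes $O_p(\sqrt n)$ draws, each falling in the relevant strip with probability $O(\delta)$. It changes $U_{\delta u}-U_0$ uniformly by $O_p(\delta/\sqrt n)=o_p(\delta^2)$. The multiplicities are now i.i.d. Poisson$(1)$ and independent of the data.

Apply (F3) jointly to the functions
$$\delta^{-1/2}\times\text{multiplicity}\times\upsilon\times\mathbf 1\{X_1\text{ lies between }s(1)\text{ and }s(1+\delta u),\ (X_2,\dots,X_p)\in R\},$$
for $\upsilon\in\{\varepsilon,m(X),1\}$. The envelopes have second moments $O(1)$ and fourth moments $O(1/\delta)=o(n)$. Squared $L^2$ increments are $O(|u-u'|+|R\triangle R'|)$. The covariances converge, since on the strip $f_{h_n}-f_0\to0$ uniformly, $\kappa=0$, and $g$ enters only through $\int g=0$ and $\int g^2$.

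Thus $Z_n$ converges weakly, for bounded $u$, to a centered Gaussian process $Z$ with $Z(0,\cdot)=0$. Its law does not depend on $H$, $K$, or $h_n$. Its covariance is proportional to $\min\{|u|,|u'|\}$ when $uu'>0$ and is zero otherwise. So $Z$ has independent increments and Brownian scaling in $u$.

**A positive fluctuation for all $R$ at once.** Let $\xi$ be the part of $Z(\tau,[0,1]^{p-1})$ that comes from $\varepsilon$. The coefficient $\partial_b\Gamma(V_0)=2\eta_1/(1-s(1))$ is nonzero and does not depend on $R$. Therefore $\operatorname{Var}\xi>0$ and $\operatorname{Cov}(Z(\tau,R),\xi)=|R|\operatorname{Var}\xi$.

The bounded process $Z(\tau,R)-|R|\xi$ is thus independent of $\xi$. Since $|R|\ge v$, we obtain
$$\Pr\Big(\inf_RZ(\tau,R)\ge1\Big)>0.$$
By scaling and Fatou's lemma, $\inf_RZ(\tau2^{-i},R)\ge2^{-i/2}$ for infinitely many $i$ with positive probability. This is a tail event for the independent increments over dyadic intervals, so it has probability one.

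Because $2^{-i/2}$ dominates $\gamma4^{-i}$, we can choose $\alpha>0$, then $H$, and then $K$, so that $c'H^{-3/2}\le\eta/4$ and each of the following events has probability at least $1-\eta/4$, for both signs $\tau$:
$$\sup_{1/H\le u\le1}\inf_R\{Z(\tau u,R)-\gamma u^2\}>2\alpha,$$
$$\sup_{|u|\le1/H,\ R}|Z(u,R)|<\alpha,\qquad\sup_{|u|\le H,\ R}|Z(u,R)|<\frac{\gamma vK}{2H^2}.$$
These conditions are open, so they hold jointly for $Z_n$ with probability at least $1-3\eta/4-o(1)$.

On that event, consider $\delta^{-2}\{\hat G(\delta u)-\hat G(0)\}$ for any $R$. By (8) and the tilt, it exceeds $2\alpha$ at some point with $\tau u\in[1/H,1]$. It is below $\alpha$ for $|u|\le1/H$, and negative for $-\tau u\in[1/H,H]$. Together with the localization, this proves the lemma. ∎
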